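# Small jumps destroy the section theorem in *W*-spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every $\varepsilon>0$ we construct a function $f:[0,1]^3\times[0,1]^3\to[0,1]$, uniformly within $\varepsilon$ of a continuous function, with $\sup_y\min_x f=0$ and $\min_x\sup_y f=1$. All intersections of its upper level sets in $y$ are path-connected, even when the levels vary, and so are all intersections of its lower level sets in $x$. Thus minimax theorems based on these connectedness conditions, unlike those based on convexity, have no approximate version for functions with small jumps. We also show that, on compact spaces and under these conditions, jumps of size $\varepsilon$ cause a gap of only $O(\varepsilon)$ if they occur in just one variable, or if the maximizing space is planar.

*Mathematics Subject Classification:* 49J35, 54D05, 91A05.
*Key words and phrases:* W-space, section theorem, minimax gap, connected level sets, $\varepsilon$-continuous function.

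## 1. Introduction

Wu [14] observed that connectedness can take the place of convexity in the minimax theorem. This idea was developed by Joó [5], Stachó [13], Kindler and Trost [6], König [8], Simons [11], and Greco and Horvath [4], among others. Xu and Liu [15] used the upper level sets of the function itself to make one of the spaces a W-space in the sense of [2]. From this they obtained a section theorem and a minimax theorem. Their hypothesis differs from König's in that level sets with *different* levels must have connected intersections.

We ask how far the continuity assumptions of such theorems can be relaxed. In the convex setting of Sion's theorem [12], jumps of size $\varepsilon$ cause a gap of at most $2\varepsilon$ between the two values (see the last part of Section 3). Our main result, Theorem 2.2, is that no estimate of this kind follows from connectedness. Arbitrarily small jumps can produce the largest possible gap, even on a three-dimensional cube and even when the Xu–Liu condition is imposed in both variables. We know of no earlier example of this kind. It comes from a finite matrix, constructed in Theorem 2.1. Section 3 contains upper bounds which show that the main features of the example are necessary.

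The following notion was used by Klee [7] for approximate fixed points.

*Definition.* A real function $g$ on a topological space is **$\varepsilon$-continuous** if every point has a neighbourhood $U$ such that $|g(p)-g(q)|\le\varepsilon$ for all $p,q\in U$.

Throughout, $X$ and $Y$ are nonempty Hausdorff spaces, $f:X\times Y\to\mathbb R$ is bounded, and the empty set counts as connected.

*Definition.* Put $v_*=\sup_y\inf_x f(x,y)$ and $v^*=\inf_x\sup_y f(x,y)$. The **gap** of $f$ is $v^*-v_*$.

## 2. A counterexample to the approximate section theorem

As in [15], let
$$B_c^x=\{y:f(x,y)\ge c\},\qquad H_y^c=\{x:f(x,y)<c\}.$$
The hypotheses of Xu and Liu are that $X$ is compact and that

- (i) every intersection of sets $B^x_c$, with both $x$ and $c$ varying, is connected;
- (ii) every $f(\cdot,y)$ is continuous;
- (iii) every $f(x,\cdot)$ is upper semicontinuous;
- (iv) $\bigcap_{y\in A}H^c_y$ is connected for every nonempty finite $A\subset Y$ and every $c>v_*$.

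Their conclusion is that for each $c>v_*$ some section $\{x_0\}\times Y$ lies in $\{f\le c\}$, so that the gap is zero. We shall also use the mirror image of (i):

- (iv′) every intersection of sets $\{x:f(x,y)\le c\}$, with both $y$ and $c$ varying, is connected.

Define the segments
$$C_{u,v}=\{y: f(\cdot,y)\ge\min(f(\cdot,u),f(\cdot,v))\},\qquad D_{p,q}=\{x:f(x,\cdot)\le\max(f(p,\cdot),f(q,\cdot))\}.$$
The set $C_{u,v}$ is an intersection of sets $B^x_c$; it is the segment of the W-space in [15]. It lies in every upper level set of $f(x,\cdot)$, strict or not, that contains $u$ and $v$. Hence (i) holds if and only if all $C_{u,v}$ are connected. In the same way (iv′) holds if and only if all $D_{p,q}$ are connected, and (iv′) implies (iv).

We begin with the finite form of the example.

**Theorem 2.1.** *For every integer $m\ge1$ there are finite graphs $\mathcal X,\mathcal Y$ and a function $F:\mathcal X\times\mathcal Y\to\{0,\dots,m\}$ on their vertices such that:*

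(a) *$F$ changes by at most $1$ when either variable moves along an edge;*

(b) *any $u,v\in\mathcal Y$ are joined by a path whose vertices $z$ satisfy $F(\cdot,z)\ge\min(F(\cdot,u),F(\cdot,v))$;*

(c) *any $p,q\in\mathcal X$ are joined by a path whose vertices $x$ satisfy $F(x,\cdot)\le\max(F(p,\cdot),F(q,\cdot))$;*

(d) *every $F(x,\cdot)$ takes the value $m$, and every $F(\cdot,z)$ takes the value $0$.*

*Proof.* The vertices of $\mathcal Y$ will be square arrays, built one level set at a time. Each level set is subject to a size restriction, and simplifying one level set relaxes the restrictions on all later ones. We divide the argument into four claims.

Let $I$ be a finite set, whose size will be fixed below. A **state** is a quadruple $s=(P,M,V,S)$ with $P\subset M\subset V\subset S\subset I$. Put
$$E(s)=(V\times I)\cup(S\times M)\cup(I\times P),\qquad \tau(s)=(|M|,|P|,|S|,|V|).$$
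All integer vectors such as $\tau(s)$ are compared lexicographically. For $L\ge1$, call $s$ **$L$-small** if
$$2^{|M|}|V|\le L\quad\text{and}\quad 2^{|P|}|S|\le L^2 .$$
In that case $2^{|P|}\le 2^{|M|}\le L$.

**Claim 1.** *Let $s=(P,M,V,S)$ and $s'=(P',M',V',S')$ be distinct $L$-small states with $\tau(s)\ge\tau(s')$. Then there is an $L$-small state $w=(P_w,M_w,V_w,S_w)$ such that*
$$\tau(w)<\tau(s),\qquad E(s)\cap E(s')\subset E(w),\qquad P\cap P'\subset P_w,\qquad V_w\subset S.$$

There are three cases. In each, the last two inclusions are immediate from the definition of $w$, and $(a,b)$ denotes an element of $E(s)\cap E(s')$.

*Case 1: $P\not\subset M'$.* Take $w=(P\cap M',\,M,\,V,\,S\cup V')$. Then $\tau(w)<\tau(s)$, and $w$ is $L$-small because
$$2^{|P\cap M'|}|S\cup V'|\le\tfrac12\big(2^{|P|}|S|+2^{|P|}|V'|\big)\le L^2 .$$
The pair $(a,b)$ lies in $E(w)$ directly unless $b\in P\setminus M'$. In that event $(a,b)\in E(s')$ forces $a\in V'$, so $(a,b)\in S_w\times M_w$.

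*Case 2: $P\subset M'$ and $M\not\subset M'$.* Take $w=(P,\,M\cap M',\,W,\,S)$, where
$$W=\begin{cases}V'\cap S&\text{if }M'\subset M,\\ V\cup(V'\cap S)&\text{otherwise.}\end{cases}$$
Since $|M\cap M'|<|M|$, we have $\tau(w)<\tau(s)$. In the first alternative $2^{|M_w|}|W|\le2^{|M'|}|V'|\le L$. In the second, $M\cap M'$ is a proper subset of both $M$ and $M'$, so $2^{|M_w|}|W|\le L/2+L/2$. Thus $w$ is $L$-small.

If $b\in P$, then $(a,b)\in E(w)$. Otherwise $a\in S$, and there are three possibilities:

- if $b\in M\cap M'$, then $(a,b)\in S_w\times M_w$;
- if $b\notin M'$, then $a\in V'\cap S\subset W$;
- if $b\in M'\setminus M$, then $a\in V$ and the second alternative applies, so $a\in W$.

*Case 3: $M\subset M'$.* As $\tau(s)\ge\tau(s')$, we have $M=M'$ and $|P|\ge|P'|$. Take $w=(P\cap P',\,M,\,V\cap V',\,T)$, where
$$T=\begin{cases}S\cap S'&\text{if }P=P',\\ S'&\text{if }P'\subsetneq P,\\ S\cup S'&\text{if neither of }P,P'\text{ contains the other.}\end{cases}$$
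If $P\ne P'$, then $|P\cap P'|<|P|$. If $P=P'$ and $S\ne S'$, then $|S\cap S'|<|S|$. If $P=P'$ and $S=S'$, then $V\neq V'$ and $|V\cap V'|<|V|$. So $\tau(w)<\tau(s)$.

Smallness is clear in the first two alternatives. In the third, $2^{|P\cap P'|}|T|\le L^2/2+L^2/2$.

If $b\notin M$, then $a\in V\cap V'$. If $b\in P\cap P'$, then $(a,b)\in I\times P_w$. For the remaining $b\in M$, note that $b\notin P$ implies $a\in S$, and $b\notin P'$ implies $a\in S'$. Hence $a\in T$ in all three alternatives. This proves Claim 1.

A **column** is a function $z:I\times I\to\{0,\dots,m\}$ such that, for all $a,b\in I$,
$$z(a,a)\le z(a,b)\le\max\{z(a,a),z(b,b)\},\qquad |z(a,b)-z(b,a)|\le1. \tag{2.1}$$
Columns are ordered pointwise. If $z,z'$ are columns and $t\ge0$ is an integer, then $\max(z,z'-t)$ is also a column.

For a sequence $\mathbf s=(s_1,\dots,s_m)$ of states $s_k=(P_k,M_k,V_k,S_k)$, define
$$z_{\mathbf s}(a,b)=\big|\{k:(a,b)\in E(s_k)\}\big| .$$

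**Claim 2.** *If $V_k\subset P_{k+1}$ for all $k<m$, then the sets $E(s_k)$ increase with $k$, and $z_{\mathbf s}$ is a column.*

We have
$$V_k\times I\ \subset\ E(s_k)\ \subset\ (V_k\times I)\cup(I\times V_k)\ \subset\ E(s_{k+1}),$$
the last inclusion for $k<m$. Thus $(a,a)\in E(s_k)$ exactly when $a\in V_k$. Since the $V_k$ increase, the first part of (2.1) follows. Also $(a,b)\in E(s_k)$ implies $(b,a)\in E(s_{k+1})$ for $k<m$, which gives the second part. This proves Claim 2.

We now fix the size restrictions. Let $N_0=1$, and for $1\le k\le m$ let
$$\Theta_k=\{0,\dots,N_{k-1}\}^{4(k-1)},\qquad N_k=16^{\,N_{k-1}|\Theta_k|},$$
where $\Theta_1$ consists of the empty vector. For $\theta\in\Theta_k$ put
$$L_k(\theta)=4^{\,N_{k-1}\,|\{\theta'\in\Theta_k:\ \theta'\ge\theta\}|}.$$
The $N_k$ increase, $4\le L_k(\theta)$, and $L_k(\theta)^2\le N_k$. Moreover,
$$L_k(\theta')\ge4^{N_{k-1}}L_k(\theta)\quad\text{whenever }\theta'<\theta. \tag{2.2}$$

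Call $\mathbf s$ **admissible** if $S_k\subset P_{k+1}$ for all $k<m$, and each $s_k$ is $L_k(\tau(s_1),\dots,\tau(s_{k-1}))$-small. This makes sense by induction on $k$: the condition on $s_k$ gives $|S_k|\le N_k$, so the next argument belongs to $\Theta_{k+1}$. Write $\tau(\mathbf s)=(\tau(s_1),\dots,\tau(s_m))$.

The numbers $N_k$ do not depend on $I$, and we take $|I|=N_m+1$. Let $\mathcal Y$ be the set of columns $z$ such that $z\le z_{\mathbf s}$ for some admissible $\mathbf s$. Two distinct columns are adjacent if they differ by at most $1$ in every entry.

**Claim 3.** *For every $\gamma:I\times I\to\mathbb Z$, the set $\mathcal Y_\gamma=\{z\in\mathcal Y:z\ge\gamma\}$ induces a connected subgraph.*

If $z\le z'$ both belong to $\mathcal Y_\gamma$, the columns $\max(z,z'-t)$, $t=m,\dots,0$, join them in $\mathcal Y_\gamma$. So each component of $\mathcal Y_\gamma$ contains $z_{\mathbf s}$ for some admissible $\mathbf s$. For each component choose such an $\mathbf s$ with $\tau(\mathbf s)$ least.

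Suppose that $\mathbf s$ and $\mathbf s'$ are chosen for two different components. Let $k$ be the first index with $s_k\ne s_k'$. These two states are $L$-small for the same number $L=L_k(\tau(s_1),\dots,\tau(s_{k-1}))$. By symmetry we may assume $\tau(s_k)\ge\tau(s'_k)$. Let $w$ be given by Claim 1, and put $D=S_w$, so that $|D|\le N_k$. Consider
$$\mathbf r=(s_1,\dots,s_{k-1},w,s_{k+1},\dots,s_m),\qquad \mathbf t=(s_1,\dots,s_{k-1},w,s_{k+1}\cup D,\dots,s_m\cup D),$$
where $s_j\cup D$ means that $D$ is added to all four sets of $s_j$.

*The sequence $\mathbf t$ is admissible.* If $k>1$, then $S_{k-1}\subset P_k\cap P_k'\subset P_w$. The other required inclusions are clear, and the first $k$ states are small as required.

Let $j>k$, and suppose that smallness has been checked for the states before the $j$th. Write $N=N_{j-1}\ge|D|$, and let $\Lambda$ and $\Lambda'$ be the values of $L_j$ for $\mathbf s$ and $\mathbf t$ respectively. Since $\tau(w)<\tau(s_k)$, (2.2) gives $\Lambda'\ge4^N\Lambda$. Therefore
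$$2^{|M_j\cup D|}|V_j\cup D|\le2^N(\Lambda+N\Lambda)\le\Lambda',\qquad 2^{|P_j\cup D|}|S_j\cup D|\le2^N(\Lambda^2+N\Lambda)\le\Lambda'^2,$$
as required.

*The array $z_{\mathbf r}$ belongs to $\mathcal Y_\gamma$.* If $k<m$, then $V_w\subset S_k\subset P_{k+1}$. So Claim 2 applies to $\mathbf r$, and $z_{\mathbf r}$ is a column. It satisfies $z_{\mathbf r}\le z_{\mathbf t}$, and hence lies in $\mathcal Y$.

Suppose that $z_{\mathbf r}(e)<z_{\mathbf s}(e)$ for some $e\in I\times I$. Then $e\in E(s_k)\setminus E(w)$, so $e\notin E(s_k')$ by Claim 1. The sets $E(s_j)$ and $E(s'_j)$ increase with $j$, and therefore
$$z_{\mathbf s'}(e)\le m-k\le z_{\mathbf r}(e).$$
Consequently $z_{\mathbf r}\ge\min(z_{\mathbf s},z_{\mathbf s'})\ge\gamma$.

Now $\mathbf r$ and $\mathbf s$ differ in only one state, so $z_{\mathbf r}$ is equal or adjacent to $z_{\mathbf s}$. Since $z_{\mathbf r}\le z_{\mathbf t}$, the column $z_{\mathbf t}$ lies in the component of $z_{\mathbf s}$. But $\tau(\mathbf t)<\tau(\mathbf s)$, contrary to the choice of $\mathbf s$. This proves Claim 3.

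Finally let $\mathcal X=I\times I\times\{0,\dots,m\}$, with the following edges between distinct vertices:
$$(a,b,t)\sim(a,b,t+1),\qquad(a,b,0)\sim(a,b',0),\qquad(a,b,m)\sim(b,a,m).$$
Define
$$F((a,b,t),z)=\max\{z(a,a),\min\{z(a,b),t\}\}.$$

**Claim 4.** *$F$ has properties* (a)–(d).

The function $F((a,b,t),z)$ is nondecreasing in $t$. It equals $z(a,a)$ at $t=0$ and $z(a,b)$ at $t=m$. Property (a) follows from this, the formula for $F$, and (2.1).

The inequality $F((a,b,t),z)\ge c$ is equivalent to $z(a,b)\ge c$ when $c\le t$, and to $z(a,a)\ge c$ when $c>t$. Hence $z\ge\min(u,v)$ implies $F(\cdot,z)\ge\min(F(\cdot,u),F(\cdot,v))$. So (b) follows from Claim 3 with $\gamma=\min(u,v)$.

For (c), let $p=(a,b,t)$ and $q=(a',b',t')$. Follow the route
$$p\to(a,b,0)\to(a,a',0)\to(a,a',m)\to(a',a,m)\to(a',a,0)\to(a',b',0)\to q,$$
changing the last coordinate monotonically, one unit at a time. On the first leg $F\le F(p,z)$, and on the last leg $F\le F(q,z)$. On the other legs (2.1) gives
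$$F\le\max\{z(a,a),z(a',a')\}\le\max\{F(p,z),F(q,z)\}.$$

For (d), the sequence all of whose states are $(\{a\},\{a\},\{a\},\{a\})$ is admissible. Its column $z$ has $z(a,a)=m$, so $F((a,b,t),z)=m$. On the other hand, let $z\le z_{\mathbf s}$ with $\mathbf s$ admissible. Since $|S_m|\le N_m<|I|$, there is an $a\notin S_m$, and then $F((a,a,0),z)=z(a,a)=0$. ∎

We now pass to the cube $Q=[0,1]^3$.

**Theorem 2.2.** *For every $\varepsilon>0$ there is a function $f:Q\times Q\to[0,1]$ such that:*

(a) *every intersection of sets $\{y:f(x,y)\ge c\}$ and $\{y:f(x,y)>c\}$ is path-connected, and so is every intersection of sets $\{x:f(x,y)\le c\}$ and $\{x:f(x,y)<c\}$, with arbitrary points and levels;*

(b) *$f$ is $\varepsilon$-continuous on $Q\times Q$, and $\sup|f-g|\le\varepsilon$ for a continuous function $g$;*

(c) *$\min_x f(x,y)=0$ for every $y$, and $\max_yf(x,y)=1$ for every $x$.*

*Proof.* Take $m\ge3/\varepsilon$ and apply Theorem 2.1. Embed $\mathcal X$ piecewise linearly in $Q$, with image $|\mathcal X|$. Choose a triangulation of $Q$ in which $|\mathcal X|$ is a full subcomplex, that is, one containing every simplex whose vertices all lie in it. One barycentric subdivision ensures this.

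For $x\in Q$, let $\lambda(x)$ be the sum of the barycentric coordinates of $x$ at vertices lying in $|\mathcal X|$. If $\lambda(x)>0$, normalizing these coordinates gives a point $\rho(x)\in|\mathcal X|$. The function $\lambda$ is continuous and equals $1$ on $|\mathcal X|$, and $\rho$ is continuous on $\{\lambda>0\}$. Along the straight segment from $x$ to $\rho(x)$, the map $\rho$ is constant and $\lambda$ is nondecreasing.

Parametrize each edge of $\mathcal X$ by $[0,1]$. Let $\pi(x)$ be the vertex of $\mathcal X$ nearest to $\rho(x)$ along its edge, each midpoint being assigned to one fixed end. Where $\lambda(x)=0$, choose $\pi(x)$ arbitrarily. Define $\lambda',\rho',\pi'$ in the same way for $\mathcal Y$, and put
$$f(x,y)=\max\Big\{1-\lambda(x),\ \min\Big\{\tfrac1mF(\pi(x),\pi'(y)),\ \lambda'(y)\Big\}\Big\}.$$
Property (c) follows from Theorem 2.1(d), by taking the optimizing variable to be a vertex of its graph.

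For (a) it suffices to join $u$ to $v$ in $C_{u,v}$, and $p$ to $q$ in $D_{p,q}$. If $\lambda'(u)=0$ or $\lambda'(v)=0$, then $C_{u,v}=Q$. Otherwise move from $u$ straight to $\rho'(u)$, and then along a half-edge to $\pi'(u)$. No $f(x,\cdot)$ decreases on the way. Do the same from $v$, and join $\pi'(u)$ to $\pi'(v)$ by the path of Theorem 2.1(b). The whole path lies in $C_{u,v}$.

Similarly, $D_{p,q}=Q$ if $\lambda(p)\lambda(q)=0$. Otherwise no $f(\cdot,y)$ increases on the way from $p$ to $\pi(p)$ or from $q$ to $\pi(q)$, and Theorem 2.1(c) completes the path.

For (b), extend $F$ to $\widetilde F$ on $|\mathcal X|\times|\mathcal Y|$, affinely in each variable along the edges. Where $\lambda(x)\lambda'(y)>0$, define $g$ by the formula for $f$ with $\widetilde F(\rho(x),\rho'(y))$ in place of $F(\pi(x),\pi'(y))$. Elsewhere put $g=1-\lambda(x)=f$. The function $g$ is continuous on the open set $\{\lambda(x)\lambda'(y)>0\}$. It is continuous at the remaining points because
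$$1-\lambda(x)\le g(x,y)\le\max\{1-\lambda(x),\lambda'(y)\}\le1 .$$
Theorem 2.1(a) gives $|f-g|\le1/m$. Hence $f$ is $(3/m)$-continuous. ∎

*Remark.* This function satisfies (i), (iv) and (iv′), and $v_*=0$. Yet for no $c<1$ does $\{f\le c\}$ contain a section $\{x_0\}\times Y$. So the section, minimax and saddle point theorems of [15] (Theorems 2.1, 3.2 and 3.3 there) do not survive even approximately when (ii) and (iii) are both replaced by $\varepsilon$-continuity.

## 3. Some complements

The results of this section show which features of the example are needed.

### I) Jumps in one variable

**Theorem 3.1.** *Let $X$ and $Y$ be compact, and let* (i) *hold. The gap is at most $2\varepsilon$ in each of the following cases:*

(a) (ii) *and* (iv) *hold, and every $f(x,\cdot)$ is $\varepsilon$-continuous;*

(b) (iii) *and* (iv′) *hold, and every $f(\cdot,y)$ is $\varepsilon$-continuous.*

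*Proof.* Consider (a), and let $v_*<c<v^*$. Write $H_y=H^c_y$, and call a tuple $(y_1,\dots,y_n)$ *blocking* if $\bigcap_iH_{y_i}=\emptyset$. The closed sets $\{f(\cdot,y)\le c\}$ have no common point, so a blocking tuple exists by compactness of $X$.

We use the splitting step of the level set method [5], [15]. Let $(y_1,\dots,y_n)$ be blocking and let $y\in C_{y_1,y_2}$. The connected set $H_y\cap\bigcap_{i\ge3}H_{y_i}$ is covered by the open sets $H_{y_1}$ and $H_{y_2}$, which are disjoint on it. It therefore misses one of them. Thus $y$ can replace one of $y_1,y_2$ in the blocking tuple.

Fix $x$. Call $y$ *high* if $f(x,y)\ge c$, *low* if $f(x,y)<c-\varepsilon$, and *middle* otherwise. Every blocking tuple has a high entry $v$. If it also has a low entry $u$, then $C_{u,v}$ contains a middle point. Otherwise, by $\varepsilon$-continuity, its high and low points would split it into two relatively open sets. Substitute this middle point for $u$ or $v$. The number of middle entries increases, so after at most $n$ such steps all entries lie in $B^x_{c-\varepsilon}$.

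These substitutions never leave a set $B^{x'}_{c-\varepsilon}$ that already contains the tuple. We can therefore treat finitely many points $x$ in succession. Hence the sets $B^x_{c-\varepsilon}$ have the finite intersection property. By compactness of $Y$ their closures have a common point $y$, and $f(\cdot,y)\ge c-2\varepsilon$. Thus $v_*\ge c-2\varepsilon$, which proves (a).

The same argument works with $H_y=\{f(\cdot,y)\le c\}$, provided these sets are closed and have connected finite intersections. Applying this version to the function $(y,x)\mapsto-f(x,y)$ gives (b). ∎

### II) A logarithmic bound and low dimensions

We shall use the condition
$$\operatorname{cl}B^x_{c+\varepsilon}\subset B^x_c\quad\text{for all }x\text{ and }c. \tag{3.1}$$
It holds if every $f(x,\cdot)$ is $\varepsilon$-continuous. Under (iii) it holds with $\varepsilon=0$.

**Theorem 3.2.** *Let $X$ be compact, let* (i), (iv) *and* (3.1) *hold, and let every $f(\cdot,y)$ be $\delta$-continuous. If $c>v_*$ and $B_c^{x_1}\cap\dots\cap B_c^{x_n}=\emptyset$, then*
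$$v^*\le c+(\varepsilon+\delta)\lceil\log_2n\rceil .$$

*Proof.* Let $K$ be $Y$ or an intersection of upper level sets $B^x_t$. Let $r>v_*$, and suppose that $K\cap B_r^{p_1}\cap B_r^{p_2}=\emptyset$. We claim that $K\cap B^x_{r+\varepsilon+\delta}=\emptyset$ for some $x$.

Suppose not. By $\delta$-continuity, the interiors $O_u$ of the sets $\{f(\cdot,u)\ge r+\varepsilon\}$, $u\in K$, cover $X$. Choose a finite $G\subset K$ such that the $O_u$ with $u\in G$ cover $X$.

Put $K_i=K\cap B^{p_i}_{r+\varepsilon}$ and $U_i=\bigcup_{u\in G\cap K_i}O_u$ for $i=1,2$. Then $p_i\in U_i$. By (3.1), each of $K_1,K_2$ misses the closure of the other. So for $u\in G\cap K_1$ and $v\in G\cap K_2$, the connected set $C_{u,v}\subset K$ contains a point $y_{uv}\notin K_1\cup K_2$.

Let $A$ consist of the points $y_{uv}$ and the points of $G\setminus(K_1\cup K_2)$. The set $H=\bigcap_{y\in A}H_y^{r+\varepsilon}$ contains $p_1,p_2$ and is covered by $U_1,U_2$. It misses $U_1\cap U_2$, because $x\in O_u\cap O_v$ implies $f(x,y_{uv})\ge r+\varepsilon$. This contradicts (iv), and proves the claim.

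Thus, in a finite family of upper level sets with empty intersection, two sets of level $r>v_*$ can be replaced by one set of level $r+\varepsilon+\delta$. Repeat some of the $x_i$ so that there are $2^k$ of them, where $k=\lceil\log_2n\rceil$, and merge along a binary tree. We obtain an $x$ with $B^x_{c+k(\varepsilon+\delta)}=\emptyset$. ∎

**Theorem 3.3.** *Let $X$ and $Y$ be compact, let* (iv) *hold, and let every $f(\cdot,y)$ be $\delta$-continuous.*

(a) *If $Y\subset\mathbb R^2$, the intersections in* (i) *are path-connected, and every $f(x,\cdot)$ is $\varepsilon$-continuous, then the gap is at most $3\varepsilon+2\delta$.*

(b) *If $Y\subset\mathbb R^d$ is convex and every $f(x,\cdot)$ is upper semicontinuous and quasi-concave, then the gap is at most $\delta\lceil\log_2(d+1)\rceil$. This bound is attained for every $d\ge1$.*

*Proof.* (a) Let $c>v_*$. By (3.1) and compactness, finitely many sets $B^x_{c+\varepsilon}$ have empty intersection. Take a minimal such family $B_1,\dots,B_n$. We show that $n\le4$, by an argument from [9].

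If $n\ge5$, choose $y_i\in\bigcap_{l\ne i}B_l$ for $1\le i\le5$, and join $y_i$ to $y_j$ by a path in $\bigcap_{l\ne i,j}B_l$. By van Kampen's theorem [10, Section 5.1], every continuous map of the complete graph on five vertices into the plane sends some two disjoint edges to intersecting sets. A common point of the two corresponding paths lies in every $B_l$, a contradiction. Theorem 3.2 now gives $v^*\le c+\varepsilon+2(\varepsilon+\delta)$.

(b) The bound follows from Helly's theorem and Theorem 3.2 with $\varepsilon=0$. To attain it, we may assume $\delta=1$. Put $n=d+1$ and $m=\lceil\log_2n\rceil$, and let $Y$ be the simplex of probability vectors in $\mathbb R^n$.

Let $X$ be the topological graph whose vertices are the vectors $p\in\{0,\dots,m\}^n$ satisfying
$$|\{i:p_i\ge t\}|\le2^{m-t}\qquad(1\le t\le m).$$
Two vertices are adjacent if they differ by at most $1$ in each coordinate. This graph is connected, since every vertex can be lowered to $0$. With $\pi$ the nearest-vertex map, define
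$$f(x,y)=-\max_i\min\{\pi(x)_i,\ nm\,y_i\}.$$
This function is continuous and quasi-concave in $y$, and $1$-continuous in $x$. The vertices $m e_i$ show that $v_*=-m$. Each vertex has a zero coordinate because $2^{m-1}<n$, so $v^*=0$.

It remains to check (iv), which is clear for $c>0$. For $-m<c\le0$ put $t=\lfloor-c\rfloor+1$. Whether a vertex $p$ lies in $H_y^c$ depends only on the set $\{i:p_i\ge t\}$. Let two vertices $p,p'$ have corresponding sets $P,P'$. Move monotonically from $p$ down to $t1_P$, and then up to $t1_P+(t-1)1_{P'\setminus P}$. This is a vertex, since $|P\cup P'|\le2^{m-t+1}$. It is equal or adjacent to $t1_{P'}+(t-1)1_{P\setminus P'}$, which is reached from $p'$ in the same way. The corresponding set is always $P$ or $P'$ along this path, which proves (iv). ∎

*Remark.* Part (a) shows that the cube in Theorem 2.2 cannot be replaced by a square. Part (b) shows that (iv′) cannot be weakened to (iv) in Theorem 3.1(b). The binary merging and the logarithm parallel the theory of approximately convex functions; see [3].

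### III) Comparison with the convex case

Let $X$ and $Y$ be compact convex subsets of Euclidean spaces. Suppose that $f$ is quasi-convex and $\delta$-continuous in $x$, and quasi-concave and $\varepsilon$-continuous in $y$. Then the gap is at most $\varepsilon+\delta$, by the standard coincidence argument of Browder [1].

Indeed, let $a>v_*$ and $b<v^*$. Partitions of unity give continuous maps $\varphi:X\to Y$ and $\psi:Y\to X$ with
$$f(x,\varphi(x))>b-\delta,\qquad f(\psi(y),y)<a+\varepsilon .$$
At a Brouwer fixed point of $\psi\circ\varphi$ we obtain $b-\delta<a+\varepsilon$. Theorem 2.2 shows that conditions (i) and (iv′), which suffice in place of convexity when $f$ is continuous, cannot replace it in this estimate.

*Remark.* We have not determined how large the matrix in Theorem 2.1 must be. Suppose that $n$ of its rows together contain a zero in every column. Theorem 3.2, applied to the topological graphs, gives $m\le2\lceil\log_2n\rceil$. Our construction has $n=N_m+1$, which is bounded by an exponential tower of height $O(m)$. The true order of growth remains open.
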